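# A Bayesian approach to points of impact: oracle limits and exact coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berrendero, Coín and Cuevas proposed a prior for functional regression that charges only finite linear combinations of values of the regressor. We ask whether the time points selected by its posterior can be trusted. The response may depend on an unknown number of points of impact and, in addition, on the whole trajectory through an unknown slope, which the prior can only imitate with spurious points. For Gaussian regressors that are locally like a fractional Brownian motion of unknown index $H\in(0,1)$, we prove three results, in both linear and logistic regression. First, a posterior draw has exactly one large coefficient near each true point and no other in the interior of the domain. Second, the joint posterior of these locations merges in total variation with that of an oracle who knows every other parameter, and has a non-Gaussian limit at scale $n^{-1/(2H)}$. Third, ordinary credible intervals for the locations are asymptotically exact confidence intervals, uniformly over the slope. Roughness is needed: for mean-square differentiable regressors, no uniformly valid intervals attain the oracle rate.

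**Keywords:** functional regression · points of impact · reproducing kernel Hilbert space · Bernstein–von Mises theorem · fractional Brownian motion · frequentist coverage

## 1 Introduction

When a scalar outcome is regressed on a curve, one often wants to know *where* the curve matters. The answer may be a locus on a chromosome, a wavelength in a spectrum or a moment in an experiment. Such locations are called points of impact. An estimated location is much more useful when it comes with a reliable margin of error.

Berrendero, Coín and Cuevas (2023) gave a Bayesian treatment of this problem through the reproducing kernel Hilbert space (RKHS) of the regressor $X$. Their prior is carried by the predictors $\sum_{j\le p}\beta_jX(t_j)$, with $p$ random, and the posterior is sampled by reversible jump MCMC (Green, 1995). Assuming that the truth is also such a finite sum, they prove consistency for almost every parameter and, for Lipschitz trajectories, contraction rates in Hellinger distance. Their experiments go further. Three of their four Gaussian regressors are not Lipschitz, some responses follow an integral model, and the posterior of the $t_j$ is used to select variables.

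The goal of this work is to determine what the posterior of the $t_j$ means in that wider situation. We show that it solves the frequentist inference problem for points of impact, with the same accuracy as if everything else were known.

#### Impact points models, known results and obstacles

The reference model is

$$Y=\alpha_0+\sum_{k=1}^{p_0}\beta_k^0X(\tau_k)+\int_0^1X(t)\,b(t)\,dt+\varepsilon, \tag{1.1}$$

with all parameters unknown. For $p_0=1$, $b=0$ and a fractional Brownian regressor, McKeague and Sen (2010) found the limit law of the least squares estimator of $\tau_1$. They showed that the residual bootstrap is valid and that the pairs bootstrap is not. Lindquist and McKeague (2009) treated one point in logistic regression with Brownian-like regressors. Section 4.2 of McKeague and Sen (2010) raises the question of adapting to an unknown $b$, and notes that even a small neglected slope inflates the limit law.

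For the full model (1.1), Kneip, Poß and Sarda (2016) estimate $p_0$ consistently and the locations at rate $n^{-1/(2H)}$. Poß et al. (2020) obtain this rate for an unknown function of $X(\tau_1),\dots,X(\tau_{p_0})$, and Bouka et al. (2026) study tests for the coefficients. To our knowledge, neither confidence intervals for the locations nor a procedure attaining the oracle limit has been available in (1.1).

On the Bayesian side, non-Gaussian posterior limits in parametric models go back to Ibragimov and Has'minskii (1981), and Chernozhukov and Hong (2004) proved that posterior quantiles can be valid in such models. Kleijn and Knapik (2012) treat a semiparametric case with exponential limits. Priors of random dimension need more care, because they can contract at a good rate and still give misleading credible sets (Castillo and Rousseau, 2015). Reiß and Schmidt-Hieber (2018) obtain a limit shape for compound Poisson priors in boundary recovery when the truth is a step function. They also show that step function priors can lose all coverage when the truth is linear.

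That danger is present here. If $b\ne0$, the posterior must approximate the integral in (1.1) with additional points. The prior does not distinguish them from real ones, and they could gather around $\tau_k$, share its coefficient or displace it. Moreover, the approximation error is in general much larger than the $n^{-1/2}$ signal that separates neighbouring values of $\tau_k$. Most of our work goes into showing that none of this affects the limit.

#### Measures, RKHS's and notation

Let $X$ be a centered process on $[0,1]$ with continuous paths and covariance $K$. For a finite signed measure $\nu$, write $\nu(g)=\int g\,d\nu$ and let $|\nu|_1$ be its total variation norm. Put

$$\langle\nu,\nu'\rangle=\mathbb E[\nu(X)\nu'(X)],\qquad \|\nu\|^2=\langle\nu,\nu\rangle .$$

The map $\nu\mapsto\int K(t,\cdot)\,d\nu(t)$ preserves inner products and takes values in the RKHS of $K$. It sends $\sum_j\beta_j\delta_{t_j}$ to the functional parameter $\sum_j\beta_jK(t_j,\cdot)$ of Berrendero et al. (2023), so we may work with measures throughout. The variogram is $V(s,t)=\mathbb E(X(s)-X(t))^2$, and $I(x,\rho)=[x-\rho,x+\rho]$.

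#### Organization of the article

Section 2 describes the models, the prior and the intervals. Section 3 states the results and outlines the argument. Section 4 discusses their scope. All proofs are in Appendix A.

## 2 A Bayesian methodology for locating points of impact

### 2.1 Functional linear and logistic regression

The parameter is $\theta=(\alpha,\mu,\sigma)$, where $\mu$ is a finite signed measure, and the linear predictor is $\Lambda_\theta=\alpha+\mu(X)$.

- In the linear model, $Y\mid X\sim\mathcal N(\Lambda_\theta,\sigma^2)$, and we set $\psi(x)=x^2/2$.
- In the logistic model, $\mathbb P(Y=1\mid X)=1/(1+e^{-\Lambda_\theta})$, and we set $\psi(x)=\log(1+e^x)$ and $\sigma\equiv1$.

In both cases the log-likelihood of an i.i.d. sample is, up to a term involving neither $\alpha$ nor $\mu$,

$$\ell(\theta)=\sigma^{-2}\sum_{i=1}^n\big[Y_i(\alpha+\mu(X_i))-\psi(\alpha+\mu(X_i))\big].$$

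#### Prior distributions

We take $\mu=\sum_{j=1}^p\beta_j\delta_{t_j}$ with, independently,

$$p\sim\text{Poisson}(\gamma),\quad t_j\sim\mathcal U[0,1],\quad\beta_j\sim\mathcal N(0,\eta^2),\quad\alpha\sim\text{Cauchy},\quad\sigma^2\sim\text{inverse gamma}. \tag{2.1}$$

The last factor is absent in the logistic model. All hyperparameters are arbitrary and fixed. The prior on $\mu$ is the one that Berrendero et al. (2023) use for linear regression, with an untruncated Poisson law for $p$. The posterior is denoted by $\Pi_n$.

### 2.2 Credible intervals for the locations

Fix a compact interval $J\subset(0,1)$ in which points of impact are sought. Call $t_j$ *principal* if $t_j\in J$ and $|\beta_j|>1/\log n$. Let $S$ be the number of principal points and $T_1\le\dots\le T_S$ their locations, with $T_k=1$ for $k>S$.

We estimate the number of points of impact by the posterior mode $\hat p$ of $S$. For $a\in(0,1)$, let $C_{n,k}(a)$ be the interval between the posterior quantiles of $T_k$ of orders $a/2$ and $1-a/2$. These quantities can be read directly from posterior draws, with no estimate of the roughness of $X$.

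## 3 Posterior limits and frequentist coverage

We need one condition on the regressor and one on the truth.

**Condition 1 (Rough regressor).** $X$ is a centered Gaussian process with continuous paths, and $t\mapsto K(t,t)$ is $C^\infty$ on $(0,1)$. For some $H\in(0,1)$,

$$V(s,t)=A(s,t)+B(s,t)|s-t|^{2H},$$

where $A,B\in C^\infty([0,1]^2)$ are symmetric and $B(t,t)>0$ for all $t$.

This covers Brownian motion, the Brownian bridge, every fractional Brownian motion, the Ornstein–Uhlenbeck process and Matérn processes of smoothness below one. Neither stationarity nor a Markov property is required.

**Condition 2 (True parameter).** The data follow the model with $\theta_0=(\alpha_0,\mu_0,\sigma_0)$, where

$$\mu_0=\sum_{k=1}^{p_0}\beta^0_k\delta_{\tau_k}+b,\qquad p_0\ge0,\quad\tau_1<\dots<\tau_{p_0}.$$

For some $M\ge1$ and $\kappa\in(0,1]$:

1. $|\alpha_0|\le M$, and $\sigma_0$ and all $|\beta_k^0|$ lie in $[1/M,M]$.
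2. The $\tau_k$ are at distance at least $1/M$ from each other and from the complement of $J$.
3. $b$ is a signed measure with $|b|(I)\le M|I|^\kappa$ for every interval $I$.

The last requirement holds for every slope in $L^2[0,1]$, indeed in $L^q[0,1]$ with $q>1$, and also for some singular measures. We allow $\theta_0$ to vary with $n$, with $p_0$, $M$ and $\kappa$ fixed. Hence **all limits below are uniform over the class in Condition 2**.

### 3.1 Recovery of the points of impact

Put $\epsilon_n=(\log n/n)^{(2H+1)/(4H+4)}$.

**Theorem 3.** *Assume Conditions 1 and 2 and the prior (2.1), in the linear or the logistic model. There are $c,C>0$ such that the posterior probability of the following event tends to one in probability.*

1. *$\|\mu-\mu_0\|\le C\epsilon_n$.*
2. *For each $k$, exactly one $t_j$ lies within $n^{-1/(2H)+c}$ of $\tau_k$, and its coefficient satisfies $|\beta_j-\beta_k^0|\le n^{-c}$.*
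3. *Every other $t_j\in J$ has $|\beta_j|\le n^{-c}$.*

*In particular, $\mathbb P(\hat p=p_0)\to1$.*

Part 1 follows from standard methods. Parts 2 and 3 describe individual atoms, and no bound on $\|\mu-\mu_0\|$ implies them: splitting an atom into two nearby halves barely changes the norm. When $p_0=0$, the theorem says that a pure integral model produces no false discoveries.

### 3.2 A non-regular Bernstein–von Mises theorem

Consider an oracle who knows all of $\theta_0$ except $\tau_k$. Let $Z_{n,k}(t)$ be the likelihood ratio against $\theta_0$ of the parameter obtained by moving the $k$th atom to $t$. Fix $d_0\in(0,1/M)$ so small that $V(s,t)\asymp|s-t|^{2H}$ for $|s-t|\le2d_0$. With a uniform prior on $I(\tau_k,d_0)$, the oracle's posterior density is

$$z_{n,k}(t)\propto Z_{n,k}(t)\,\mathbf 1\{|t-\tau_k|\le d_0\}.$$

Define

$$\mathcal I=\frac{\mathbb E\,\psi''(\Lambda_{\theta_0})}{\sigma_0^2},\qquad r_{n,k}=\big(n\,\mathcal I\,(\beta_k^0)^2B(\tau_k,\tau_k)\big)^{-1/(2H)}.$$

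For a standard two-sided fractional Brownian motion $W$ of index $H$, let

$$Z(u)=\exp\{W(u)-\tfrac12|u|^{2H}\},\qquad z(u)=Z(u)\Big/\int_{\mathbb R}Z .$$

**Theorem 4.** *Under the assumptions of Theorem 3, with $p_0\ge1$,*

$$\sup_{D\text{ Borel}}\Big|\Pi_n\big((T_1,\dots,T_{p_0})\in D\big)-\int_D\prod_{k=1}^{p_0}z_{n,k}(t_k)\,dt\Big|\to0\quad\text{in probability}.$$

*Moreover, the densities $u\mapsto r_{n,k}\,z_{n,k}(\tau_k+r_{n,k}u)$ converge jointly in distribution, in $L^1(\mathbb R)$, to independent copies of $z$.*

Thus nothing is lost asymptotically, not even a constant factor, by not knowing the slope, the coefficients or the number of points.

### 3.3 Exact coverage

The limit $z$ has a random shape, so coverage does not follow from the usual Gaussian symmetry. It follows from translation invariance, as in Pitman (1939).

**Theorem 5.** *Under the assumptions of Theorem 4, the variables $\Pi_n(T_k\le\tau_k)$, $k\le p_0$, converge jointly in distribution to independent $\mathcal U[0,1]$ variables. Consequently,*

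$$\mathbb P\big(\tau_k\in C_{n,k}(a)\big)\to1-a,\qquad\mathbb P\big(\hat p=p_0,\ \tau_k\in C_{n,k}(a)\text{ for all }k\le p_0\big)\to(1-a)^{p_0}.$$

*The length of $C_{n,k}(a)$, divided by $r_{n,k}$, converges in distribution to the corresponding interquantile range of $z$.*

The same invariance gives an optimality property. The rescaled error of the posterior median converges to the median of $z$, which has the smallest mean absolute value among all translation-equivariant functionals of $z$. One such functional is $\arg\max z$, the least squares limit that McKeague and Sen (2010) obtained with one point and no slope.

#### A remark on smooth regressors

If $X$ has a nondegenerate mean-square derivative, the oracle faces a regular parametric problem with rate $n^{-1/2}$. In that case no method can match the oracle.

**Proposition 6.** *Let $X$ be a centered Gaussian process with continuous paths. Suppose it is mean-square differentiable at a point $\tau$ whose distance from the complement of $J$ exceeds $1/M$. Let $C_n$ be intervals for $\tau_1$ with asymptotic coverage at least $1-a$, uniformly over Condition 2 with $p_0=1$. Then, under $\mu_0=\delta_\tau$ and for every $L>0$,*

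$$\liminf_n\mathbb P(\sqrt n\,|C_n|\ge L)\ge1-2a .$$

#### Outline of the argument

The proof uses the birth and death moves of the reversible jump sampler as analytical tools.

1. Adding two atoms to a posterior draw cannot raise the log-likelihood by more than $O(\log n)$. This bounds the increments of the error, viewed in the RKHS, at all locations and scales (Lemma A.3).
2. The covariance operator is elliptic, so these bounds transfer to the error measure itself (Lemma A.4).
3. All atoms in a short window can then be replaced by a single one at little cost in likelihood (Lemma A.5).
4. Iterating over nested windows shows that only boundedly many atoms are present (Lemma A.6).
5. A bounded cluster is surrounded by a wide gap, which decouples it from the other atoms (Lemma A.7). A first moment computation reduces the cluster to one atom.

## 4 Conclusion

A fixed prior on finitely many time points is enough for exact inference on points of impact, even when no finite set of points describes the truth. The posterior assigns one atom to each real point and only small coefficients to the remaining atoms in $J$. Its quantiles have the coverage and length of the oracle's.

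The results have limits. The regressor is Gaussian and fully observed, and Condition 1 asks for more smoothness of $A$ and $B$ than Kneip et al. (2016) need for rates. We say nothing about atoms outside $J$, true coefficients that tend to zero, or heavy-tailed coefficient priors. The statements are asymptotic and concern the exact posterior, not the mixing of a sampler.

## Appendix A. Proofs

Throughout, $n$ is large and $\delta>0$ is a small fixed exponent, on which finitely many upper bounds are imposed. Constants $c,C$ may change from line to line. They may depend on $K,J,M,\kappa,p_0$, the prior and $\delta$, whereas $C_1,C_2,C_3$ do not depend on $\delta$. Terms $o(1)$ are deterministic and uniform. Limits of posterior probabilities are in probability. Put

$$\lambda=\sqrt{\log n/n},\qquad r=n^{-1/(2H)},\qquad c_\theta=\mathbb E\,\psi''(\Lambda_\theta),\qquad c_0=c_{\theta_0}.$$

Condition 2 keeps $c_0$ away from zero. With $e_i=Y_i-\psi'(\alpha_0+\mu_0(X_i))$, define

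$$G(\nu)=\sum_ie_i\nu(X_i),\qquad L_\theta(\nu)=\ell(\alpha,\mu+\nu,\sigma)-\ell(\theta).$$

The error of $\theta$ is described by

$$\xi=\mu-\frac{c_0}{c_\theta}\mu_0,\qquad\zeta=\mu-\frac{c_0}{c_\theta}\sum_k\beta_k^0\delta_{\tau_k},\qquad f(s)=\langle\xi,\delta_s\rangle .$$

Thus $\zeta$ is the atomic part of $\xi$. In the linear model $c_\theta=1$.

A measure is *balanced* if its total mass is zero. Write $V[\nu,\nu']=\iint V\,d\nu\,d\nu'$. Since $2K(s,t)=K(s,s)+K(t,t)-V(s,t)$, balanced measures satisfy $\langle\nu,\nu'\rangle=-\frac12V[\nu,\nu']$. The function $A$ is symmetric and vanishes on the diagonal, so it vanishes there to second order. Hence

$$|\partial_s^i\partial_t^jV(s,t)|\le C_{ij}|s-t|^{2H-i-j},\qquad s\ne t. \tag{A.1}$$

### A.1 Global estimates

**Lemma A.1.** *Let $d(\theta,\theta_0)=\|\mu-\mu_0\|+|\alpha-\alpha_0|+|\sigma-\sigma_0|$. For $C$ large, $\Pi_n(\Theta_n)\to1$, where*

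$$\Theta_n=\Big\{\theta:\ p\log n+\sum_j\beta_j^2\le Cn\epsilon_n^2,\ \ d(\theta,\theta_0)\le C\epsilon_n\Big\}.$$

*Proof.* We use the following theorem (Ghosal and van der Vaart, 2001, Theorem 2.1; 2017, Theorems 8.9 and 8.20). Let $\bar\epsilon_n\to0$ with $n\bar\epsilon_n^2\to\infty$, and suppose that:

- the prior gives mass at least $e^{-Cn\bar\epsilon_n^2}$ to the parameters whose log-likelihood ratio against $\theta_0$ has Kullback–Leibler divergence and second moment at most $\bar\epsilon_n^2$;
- sets $\mathcal F_n$ have Hellinger entropy $O(n\bar\epsilon_n^2)$ at radius $\bar\epsilon_n$, and $\Pi(\mathcal F_n^c)\le e^{-(C+4)n\bar\epsilon_n^2}$.

Then the posterior concentrates on the part of $\mathcal F_n$ within Hellinger distance $O(\bar\epsilon_n)$ of $\theta_0$. The bounds depend only on the constants in these hypotheses.

*Prior mass.* Let $N=\lceil n\epsilon_n^2/\log n\rceil$. Divide $[0,1]$ into at most $2N$ intervals of length at most $1/N$ and $|b|$-mass at most $M/N$. On each interval, replace each of $b^+$ and $b^-$ by one atom of equal mass, placed independently according to the normalized measure. This is stratified sampling, as in Makovoz (1996). The errors are independent and centered, so their sum has expected squared norm at most $CN\cdot N^{-2}N^{-2H}\le C\epsilon_n^2$.

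Thus some measure with $O(N)$ atoms and bounded coefficients is within $C\epsilon_n$ of $\mu_0$. Perturbing its coordinates, together with $\alpha_0$ and $\sigma_0$, by at most $n^{-C}$ gives a set of prior mass at least $e^{-CN\log n}$. On this set the divergence and second moment are $O(d(\theta,\theta_0)^2)=O(\epsilon_n^2)$.

*Sieve.* For large $L$, let $\mathcal F_n$ be given by $p\log n+\sum\beta_j^2\le Ln\epsilon_n^2$, $|\alpha|+\sigma\le e^{Ln\epsilon_n^2}$ and $\sigma\ge1/n$. The Poisson tail, the finiteness of $\mathbb E_\Pi\exp(\sum\beta_j^2/4\eta^2)$ and the tails of $\alpha$ and $\sigma$ give $\Pi(\mathcal F_n^c)\le e^{-cLn\epsilon_n^2}$. A grid of mesh $n^{-C}$ in each coordinate gives the entropy bound.

*From Hellinger distance to $d$.* The variable $\Delta=\Lambda_\theta-\Lambda_{\theta_0}$ is Gaussian. So, with probability at least $1/2$, both $|\Delta|\ge c(\mathbb E\Delta^2)^{1/2}$ and $|\Lambda_{\theta_0}|\le C$. On that event the conditional laws of $Y$ are at Hellinger distance at least $c\min(1,|\Delta|+|\sigma-\sigma_0|)$. Therefore

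$$d_{\rm Hel}(\theta,\theta_0)\ge c\min(1,d(\theta,\theta_0)), \tag{A.2}$$

which completes the proof. ∎

On $\Theta_n$ we have $|c_\theta-c_0|+\|\xi\|\le C\epsilon_n$. We also have $|\xi|_1+|\zeta|_1\le\sqrt n$, because $n\epsilon_n^2\le n^{1/(2H+2)}\log n$.

**Lemma A.2.** *With probability tending to one, the following all hold.*

(i) *$|e_i|+\|X_i\|_{C^{H/2}}\le n$ for all $i$.*

(ii) *For all $s,t$,*
$$|G(\delta_t)|\le Cn\lambda,\quad|G(\delta_t-\delta_s)|\le Cn\lambda|t-s|^H+n^{-1},\quad\sum_i(X_i(t)-X_i(s))^2\le Cn|t-s|^{2H}+1 .$$

(iii) *If $\nu$ is balanced, consists of $m\le n^{7\delta}$ atoms in an interval of length $2rn^\delta$, and $|\nu|_1\le n^{7\delta}$, then*
$$|G(\nu)|\le C_1\sqrt{(1+\delta m)\log n}\,(1+\sqrt n\|\nu\|).$$

(iv) *If $\theta\in\Theta_n\cup\{\theta_0\}$ and $\nu$ consists of at most $n\epsilon_n^2$ atoms, with $|\nu|_1\le n$ and $\|\nu\|\le\epsilon_n\log n$, then*
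$$\sigma^2L_\theta(\nu)=G(\nu)-nc_\theta\langle\xi,\nu\rangle-\frac{nc_\theta}2\|\nu\|^2+O\Big(n\langle\mu_0,\nu\rangle^2+n^{-H/5}(1+\sqrt n\|\nu\|)\Big). \tag{A.3}$$

*Proof.* Part (i) follows from the theorems of Kolmogorov and Fernique. Given (i), rounding all coordinates to a grid of mesh $n^{-C}$ changes each sum considered here, and its mean, by at most $n^{-2}$. We also use Bernstein's inequality: a centered sum of $n$ i.i.d. terms with sub-exponential norm $v$ exceeds $Cv\sqrt{nx}$ in modulus with probability at most $2e^{-x}$, for $x\le n$. Part (ii) follows by a union bound with $x=C\log n$.

For (iii), write $\nu=\sum_jw_j(\delta_{t_j}-\delta_{t_1})$. Round the locations to mesh $rn^{-8\delta/H}$ and the $w_j$ to mesh $n^{-9\delta}$. By (ii) and (A.1), this changes $G(\nu)$ and $\sqrt n\|\nu\|$ by $o(1)$. There are $n^{O(1)}$ choices for $t_1$ and $n^{O(\delta)}$ for each other coordinate, with implied constants depending only on $H$. A union bound gives (iii).

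For (iv), $G(\nu)-\sigma^2L_\theta(\nu)$ is a sum of $n$ copies of

$$\psi(\Lambda_\theta+\nu(X))-\psi(\Lambda_\theta)-\psi'(\Lambda_{\theta_0})\nu(X).$$

Since $0\le\psi''\le1$, this variable has sub-exponential norm at most $C\epsilon_n\log n\,\|\nu\|$. The grid for $(\theta,\nu)$ has log-cardinality $O(n\epsilon_n^2\log n)$. So the sum is uniformly within $Cn\epsilon_n^2\log^2n\,\|\nu\|+n^{-1}$ of its mean. Gaussian integration by parts gives

$$\mathbb E[\psi'(\Lambda_\theta)\nu(X)]=c_\theta\langle\mu,\nu\rangle,\qquad\mathbb E[\psi''(\Lambda_\theta)\nu(X)^2]=c_\theta\|\nu\|^2+\mathbb E[\psi^{(4)}(\Lambda_\theta)]\langle\mu,\nu\rangle^2. \tag{A.4}$$

By Taylor's formula, the mean of one term is $c_\theta\langle\xi,\nu\rangle+\frac12c_\theta\|\nu\|^2+O(\langle\mu,\nu\rangle^2+\|\nu\|^3)$. Finally, use $\|\mu-\mu_0\|\le C\epsilon_n$ and $\sqrt n\,\epsilon_n^2\log^2n\le n^{-H/5}$. ∎

From now on we work on the event of Lemma A.2.

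**Lemma A.3 (Births).** *$\Pi_n(\Theta_n')\to1$, where $\Theta'_n$ is the set of $\theta\in\Theta_n$ such that*

$$|f(t)|\le C\lambda,\qquad|f(s)-f(t)|\le C\lambda(|s-t|^H+\lambda)\qquad\text{for all }s,t. \tag{A.5}$$

*Proof.* Let $\phi$ be the $\mathcal N(0,\eta^2)$ density. Under the prior, the pairs $(t_j,\beta_j)$ form a Poisson process of intensity $\gamma\,dt\,\phi(w)\,dw$. Put

$$\mathcal B(\theta)=\gamma^2\int e^{L_\theta(w\delta_s+w'\delta_t)}\phi(w)\phi(w')\,dw\,dw'\,ds\,dt .$$

The Mecke formula (Last and Penrose, 2017, Theorem 4.4) equates integration over two added points with summation over ordered pairs of existing points. It gives

$$\int_{\{p\le n-2\}}\mathcal B\,d\Pi_n=\int_{\{p\le n\}}p(p-1)\,d\Pi_n\le n^2 .$$

So $\mathcal B\le n^3$ on $\Theta_n$, outside a set of posterior probability at most $1/n$. By Lemma A.2(i), the exponent in $\mathcal B$ varies by at most one on cubes of side $n^{-C}$ with $|w|,|w'|\le1$. Hence $\mathcal B(\theta)\le n^3$ implies $L_\theta(w\delta_s+w'\delta_t)\le C\log n$ for all $s,t$ and all $|w|,|w'|\le1$.

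Apply this to $\nu=\pm\lambda\delta_t$ and to $\nu=\pm\lambda(\lambda+|s-t|^H)^{-1}(\delta_s-\delta_t)$. In both cases $\|\nu\|\le C\lambda$ and $|G(\nu)|\le C\log n$. Then (A.3) gives $|\langle\xi,\nu\rangle|\le C\lambda^2$, which is (A.5). ∎

### A.2 Local structure of a posterior draw

Fix a compact interval $J'\subset(0,1)$ containing $J$ in its interior. An *$h$-bump* is a smooth function $\varphi$, supported in a subinterval of $J'$ of length $O(h)$, with $\|\varphi^{(j)}\|_\infty=O(h^{-j})$ for $0\le j\le4$. Put $\Omega(h)=\lambda h^{-H}+\lambda^2h^{-2H}$. The first term dominates when $h\ge\lambda^{1/H}$.

Fix $\chi$, the square of a smooth $[0,1]$-valued function, equal to one on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Given a center $x$, write $\chi_R(t)=\chi((t-x)/R)$.

**Lemma A.4 (Elliptic estimates).** *Let $\theta\in\Theta_n'$.*

(a) *For every $h$-bump with $h\le1$, $|\xi(\varphi)|\le C(\Omega(h)+\sqrt n\,h)$. If $h=O(rn^\delta)$, then $|\xi(\varphi)|+|\zeta(\varphi)|\le C\Omega(h)$.*

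(b) *Let $x\in J$ and $\lambda^{1/H}\le R\le8rn^\delta$. On $I(x,R/4)$,*

$$f(s)=F(s)-\tfrac12\zeta\big(\chi_RV(s,\cdot)\big)+O(R^{2H+\kappa}), \tag{A.6}$$

*where $|F^{(j)}|\le C\lambda R^{H-j}$ for $1\le j\le4$.*

*Proof.* (a) On $(0,1)^2$, the kernel $K$ equals $-\frac12B(s,t)|s-t|^{2H}$ plus a smooth function. So the covariance operator $\mathcal K$ is a pseudodifferential operator whose principal symbol is a positive multiple of $B(t,t)|\omega|^{-2H-1}$. It is elliptic, and therefore has a parametrix $P$ of order $2H+1$, meaning that $P\mathcal K-\mathrm{Id}$ has a smooth kernel (Hörmander, 1985, Theorem 18.1.24). The kernel of $P$ may be supported as close to the diagonal as we wish.

Split $\xi$ with a smooth cutoff, compactly supported in $(0,1)$ and equal to one near $J'$. Near $J'$, the outer piece contributes to $f$ a smooth function whose derivatives are all $O(|\xi|_1)$. Applying $P$ shows that, on $J'$, the distribution $\xi-Pf$ is a function bounded by $C|\xi|_1\le C\sqrt n$.

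Take $x$ in the support of $\varphi$. The transpose $P^{\mathsf T}$ also has order $2H+1<3$, and $|\hat\varphi(\omega)|\le Ch(1+h|\omega|)^{-4}$. Hence $\|P^{\mathsf T}\varphi\|_\infty\le Ch^{-2H-1}$. Off the diagonal, the kernel of such an operator is $O(|s-t|^{-2H-2})$ (Stein, 1993, Chapter VI, §4). Together these give

$$|P^{\mathsf T}\varphi(t)|\le Ch(h+|t-x|)^{-2H-2}.$$

Now $(Pf)(\varphi)=\int(f-f(x))P^{\mathsf T}\varphi+f(x)\int\varphi\,P1$, which is $O(\Omega(h))$ by (A.5). This proves the first claim.

For the second, $|(\xi-\zeta)(\varphi)|\le Ch^\kappa$. Since $H<1$, we have $\sqrt n\,h+h^\kappa\le\lambda h^{-H}$ when $h=O(rn^\delta)$ and $\delta$ is small.

(b) Put $F(s)=f(s)+\frac12\xi(\chi_RV(s,\cdot))$. Then (A.6) follows from Condition 2, and

$$2F(s)=\int\big[K(s,s)+K(t,t)-(1-\chi_R(t))V(s,t)\big]\,d\xi(t).$$

Decompose $1-\chi_R$ into the pieces $\chi_{2h}-\chi_h$, for $h=R,2R,4R,\dots$ up to a constant, and a remainder supported at a fixed distance from $x$. By (A.1), $(\chi_{2h}-\chi_h)\partial_s^jV(s,\cdot)$ is $h^{2H-j}$ times an $h$-bump. For $j=3,4$, part (a) gives

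$$|F^{(j)}(s)|\le C\sum_h\big(\lambda h^{H-j}+\sqrt n\,h^{2H+1-j}\big)+C\sqrt n\le C\lambda R^{H-j}.$$

For $j=1,2$, let $g$ be a smooth probability density on $I(x,R/4)$, obtained by rescaling a fixed one. Integration by parts gives

$$(-1)^j\int F^{(j)}g=\int(f-f(x))g^{(j)}+\tfrac12\xi(\chi_Rg_j),\qquad g_j(t)=\int V(t+y,t)g^{(j)}(t+y)\,dy .$$

The function $V(t+y,t)$ and all its $t$-derivatives are $O(|y|^{2H})$. So $\chi_Rg_j$ is $R^{2H-j}$ times an $R$-bump. By (A.5) and (a), both terms on the right are $O(\lambda R^{H-j})$. This bounds an average of $F^{(j)}$. The bound on $F'''$ now gives the bound on $F''$, and then the bound on $F'$. ∎

We measure the content of a window by

$$N_x(\rho)=\sum_{j:\,|t_j-x|\le\rho}(\log n+\beta_j^2).$$

**Lemma A.5 (Clearing a window).** *Let $\theta\in\Theta_n'$, $x\in J$, $\rho\ge rn^{\delta/2}$, $\rho_+=(1+\delta/4)\rho\le rn^\delta$ and $y\in I(x,\rho)$. There is a function $0\le u\le1$, equal to one on $I(x,\rho)$ and to zero off $I(x,\rho_+)$, with the following property. If $q=\zeta(u^2)$ and $\nu=u^2\zeta-q\delta_y$, then $|q|\le1$ and*

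$$L_\theta(-\nu)\ge-C\log n-C_2\,\delta\,N_x(\rho_+).$$

*Proof.* Put $R=8\rho$ and $N_+=N_x(\rho_+)$. Choose $\rho$-bumps $u,v$ with $u^2+v^2=\chi_R$, where $u$ is as in the statement and vanishes off $I(x,(1+\delta/8)\rho)$. For instance, take $u=\cos\vartheta$ and $v=\sqrt{\chi_R}\sin\vartheta$ for a suitable smooth function $\vartheta$. Lemma A.4(a) gives $|q|\le C\lambda\rho^{-H}\le1$. Also $|\zeta|(I(x,\rho_+))\le N_++C$.

*Point masses.* Let $\varphi$ be a $\rho$-bump supported in $I(x,R)$, and let $|t-x|\le10\rho$. Decompose $\varphi V(\cdot,t)$ dyadically around $t$, down to scale $n^{-1/H}$. The piece at scale $h$ is $h^{2H}$ times an $h$-bump, and the remainder contributes $O(\sqrt n\cdot n^{-2})$. Hence

$$|\zeta(\varphi V(\cdot,t))|\le C(\lambda\rho^H+\lambda^2\log n)\le C\lambda\rho^H. \tag{A.7}$$

If $|t-x|>10\rho$, then $u^2(V(\cdot,t)-V(y,t))$ is $\rho+\rho^{2H}$ times a $\rho$-bump. The same is true of $s\mapsto u^2(s)(K(s,s)-K(y,y))$. Combining these facts gives $\sup_t|\langle\delta_t,\nu\rangle|\le C\lambda$. In particular, $n\langle\mu_0,\nu\rangle^2\le C\log n$.

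*Interaction with the rest of the error.* We claim that

$$n\langle\xi-\nu,\nu\rangle\ge-C\log n-o(1)N_+. \tag{A.8}$$

Since $\nu$ is balanced, (A.6) gives

$$\langle\xi-\nu,\nu\rangle=\nu(F)-\tfrac12V[v^2\zeta+q\delta_y,\ u^2\zeta-q\delta_y]+o(1)(N_++1)/n .$$

Here $\nu(F)=\zeta(u^2(F-F(y)))=O(\lambda^2)$ by Lemma A.4. The terms containing $q$ are $O(\lambda^2)$ by (A.7). For the remaining term we use a version of the IMS localization identity (see Cycon et al., 1987). With $D(s,t)=u(s)v(t)-u(t)v(s)$,

$$V[v^2\zeta,u^2\zeta]=V[uv\zeta,uv\zeta]+\tfrac12\iint VD^2\,d\zeta\,d\zeta .$$

By (A.7) again,

$$-\tfrac12V[uv\zeta,uv\zeta]=\|uv\zeta-\zeta(uv)\delta_y\|^2+O(\lambda^2)\ge-C\lambda^2 .$$

It remains to bound the double integral. Its kernel vanishes on the diagonal and satisfies

$$|\partial_s^i\partial_t^j(VD^2)|\le C\rho^{-2}|s-t|^{2H+2-i-j},\qquad i,j\le4 .$$

Take a smooth Whitney partition off the diagonal. For each dyadic $h\le C\rho$, it involves $O(\rho/h)$ squares $I\times I'$ of side comparable to $h$, and the intervals $I$ have bounded overlap. Apply Lemma A.4(a) in $t$. In $s$, apply either Lemma A.4(a) or the total variation bound. One square then contributes at most

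$$C\rho^{-2}h^{2H+2}\,\Omega(h)\min\{\Omega(h),|\zeta|(I)\}.$$

The scales $h\ge\lambda^{1/H}$ contribute at most $C\lambda^2\sum_hh/\rho\le C\lambda^2$. At smaller scales, the relevant squares lie in $I(x,\rho_+)^2$, because $D(s,t)=0$ unless $s$ or $t$ is in the support of $u$. These scales contribute at most

$$C\lambda^2(\lambda^{1/H}/\rho)^2(N_++C)=o(1)(N_++1)/n .$$

This proves (A.8).

*The likelihood.* From (A.8), $\|\xi\|\le C\epsilon_n$ and $N_+\le Cn\epsilon_n^2$ we get $\|\nu\|\le C\epsilon_n$. So (A.3) applies to $-\nu$ and gives

$$\sigma^2L_\theta(-\nu)\ge-G(\nu)+\frac{nc_\theta}4\|\nu\|^2-C\log n-o(1)N_+ . \tag{A.9}$$

Suppose first that $N_+\le n^{6\delta}$. Lemma A.2(iii) applies with $m\le N_+/\log n+2$. Completing the square in $\sqrt n\|\nu\|$ proves the lemma, with $C_2$ independent of $\delta$.

Suppose now that $N_+>n^{6\delta}$. Write $G(\nu)=\zeta(u^2g)$ with $g(t)=G(\delta_t-\delta_y)$. Cover the support of $u$ by a partition of unity made of $O(n^{2\delta})$ bumps of scale $h=rn^{-\delta}$. By Lemma A.2(ii), on each of them $|g|\le C\sqrt{\log n}\,n^{H\delta}$ and $g$ oscillates by $o(1)$. Replacing $g$ by a constant on each bump gives

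$$|G(\nu)|\le Cn^{2\delta}\sqrt{\log n}\,n^{H\delta}\,\Omega(h)+o(1)N_+\le n^{5\delta}+o(1)N_+=o(1)N_+ .$$

The lemma again follows from (A.9). ∎

**Lemma A.6 (Deaths).** *$\Pi_n(\Theta_n'')\to1$, where $\Theta_n''$ is the set of $\theta\in\Theta'_n$ such that $N_x(rn^{\delta/2}/2)\le C\log n$ for all $x\in J$.*

*Proof.* Fix $x$ and $\rho$ as in Lemma A.5. Put $I=I(x,\rho)$, and assume that the annulus $I(x,\rho_+)\setminus I$ contains no $\tau_k$. Let $y=\tau_k$ if $\tau_k\in I$, and $y=x$ if $I$ contains no true point.

Condition on $\alpha$, $\sigma$, the atoms outside $I(x,\rho_+)$, and the locations $t_1,\dots,t_m$ of the atoms in the annulus. The conditional prior $P$ consists of the marked Poisson process on $I$ and independent normal coefficients $\beta_1,\dots,\beta_m$. The conditional posterior is $e^\ell\,dP/\mathcal Z$, with $\mathcal Z=\int e^\ell\,dP$.

*Upper bound for $\mathcal Z$.* Let

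$$U=\sum_{t_j\in I}\Big(\frac{\log n}2+\frac{\beta_j^2}{4\eta^2}\Big)+\sum_{j=1}^m\Big((1-n^{-\delta})\frac{\beta_j^2}{2\eta^2}-\frac{\delta\log n}2\Big).$$

Then $\int e^U\,dP=\exp\{\gamma|I|(\sqrt{2n}-1)\}\le C$. Therefore, outside a set of posterior probability $Cn^{-1-1/(2H)}$,

$$\log\mathcal Z\le\ell(\theta)-U+\Big(1+\frac1{2H}\Big)\log n. \tag{A.10}$$

*Lower bound for $\mathcal Z$.* Take $\theta\in\Theta_n'$ compatible with the conditioning, and let $\nu$ be as in Lemma A.5. The measure $\mu-\nu$ has a single atom in $I$, located at $y$, with a bounded coefficient $\beta'_0$. Its coefficients in the annulus are $\beta_j'=(1-u^2(t_j))\beta_j$.

Let $Q$ be the law of the following perturbation of $\mu-\nu$. Move $y$ to a uniform point $y'$ of $I\cap I(y,n^{-C})$. With independent standard normal variables $g_0,\dots,g_m$, give $t_j$ the coefficient $\beta_j'+n^{-\delta}g_j$, and give $y'$ the coefficient $\beta_0'-n^{-\delta}\sum_{j\ge1}g_j+n^{-2}g_0$. The covariance matrix of these coefficients has determinant $n^{-2\delta m-4}$, so

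$$D_{\rm KL}(Q\,\|\,P)\le\sum_{j=1}^m\frac{\beta_j^2}{2\eta^2}+m(\delta\log n+C)+C\log n .$$

Moving $y$ changes $\ell$ by at most one. The perturbation of the coefficients is centered, so its linear effect on $\ell$ has mean zero. By $\psi''\le1$ and Lemma A.2(i)–(ii), its second-order cost has mean at most $C(m+1)$. Jensen's inequality gives $\log\mathcal Z\ge\int\ell\,dQ-D_{\rm KL}(Q\,\|\,P)$, and hence

$$\log\mathcal Z\ge\ell(\theta)+L_\theta(-\nu)-\sum_{j=1}^m\frac{\beta_j^2}{2\eta^2}-m(\delta\log n+C)-C\log n .$$

Combining this with (A.10) and Lemma A.5, we obtain

$$N_x(\rho)\le C\log n+C_3\,\delta\,N_x(\rho_+). \tag{A.11}$$

*Iteration.* The last step is a hole-filling iteration in the manner of Widman (1971). Require $C_3\delta\le1/2$. Let $x$ range over an $r$-net of $J$ with $O(1/r)$ points, and let $\rho_i=rn^{\delta/2}(1+\delta/4)^i$ for $0\le i\le\lfloor2\log n\rfloor$. All these radii are at most $rn^\delta$, and the exceptional sets have total posterior probability $O(\log n/n)$.

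For each $x$, at most one annulus contains a true point. At that step we use $N_x(\rho_i)\le N_x(\rho_{i+1})$, and at all others we use (A.11). Since $N_x\le n$ on $\Theta_n$,

$$N_x(\rho_0)\le C\log n+4n\cdot2^{-2\log n}\le C\log n .$$

Halving the radius extends the bound from the net to all $x\in J$. ∎

So there is a constant $m_0$ with the following property. For $\theta\in\Theta_n''$ and $x\in J$, the window $I(x,rn^{\delta/2}/2)$ contains at most $m_0$ of the points $t_j$ and $\tau_k$, and their coefficients are $O(\sqrt{\log n})$.

### A.3 Decoupling and the oracle experiment

Put $\Gamma=5/(1-H)$. For $x\in J$ and a fixed $s\in(0,\delta/(4\Gamma)]$, the *cell* $(x,s)$ has *core* $I(x,rn^s)$ and *extended core* $I(x,rn^{2s})$. The cell is *isolated* if no $t_j$ or $\tau_k$ lies in

$$\{t:\ rn^s<|t-x|\le rn^{\Gamma s}\}.$$

If the core contains $\tau_k$, put $(y,w_0)=(\tau_k,\beta_k^0)$. Otherwise put $(y,w_0)=(x,0)$. Let $w$ be the $\mu$-mass of the extended core, and let $\theta^*$ be obtained from $\theta$ by replacing all atoms there with $w\delta_y$.

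**Lemma A.7.** *Let $\theta\in\Theta_n''$, and let the cell $(x,s)$ be isolated. Then $|w-w_0|\le C\sqrt{\log n}\,n^{-\Gamma sH}$, and*

$$L_{\theta^*}\big(\nu+(w-w_0)(\delta_t-\delta_y)\big)=L_{\theta_0}(\nu)+o(1).$$

*This holds uniformly over points $t$ and balanced measures $\nu$ in the extended core, where $\nu$ consists of at most $m_0+1$ atoms and $|\nu|_1\le\log n$.*

*Proof.* Put $R=rn^{\Gamma s}$ and $q=\zeta(\chi_R)$. Isolation gives $q=w-(c_0/c_\theta)w_0$, and Lemma A.4(a) gives $|q|\le C\lambda R^{-H}$. Since $|c_0/c_\theta-1|\le C\epsilon_n$, the first claim follows. Moreover, $\theta^*$ is obtained by subtracting $\nu_0=\chi_R\zeta-q\delta_y$ from $\mu$.

The function $t\mapsto\langle\mu_0,\delta_t\rangle$ is Hölder of order $\min(1,2H)$ on $J'$. Hence any balanced measure $\omega$ in the extended core with $|\omega|_1=O(\log n)$ satisfies

$$\sqrt n\|\omega\|+|G(\omega)|\le n^{2sH}\log^2n,\qquad n\langle\mu_0,\omega\rangle^2=o(1).$$

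When $\omega$ has boundedly many atoms, the remainder in (A.3) is therefore $o(1)$.

Let $\nu'=\nu+(w-w_0)(\delta_t-\delta_y)$. We have $L_{\theta^*}(\nu')=L_\theta(\nu'-\nu_0)-L_\theta(-\nu_0)$, so

$$\sigma^2L_{\theta^*}(\nu')=G(\nu')-nc_\theta\langle\xi-\nu_0,\nu'\rangle-\frac{nc_\theta}2\|\nu'\|^2+o(1).$$

By (A.6),

$$\langle\xi-\nu_0,\nu'\rangle=\nu'(F)-\frac q2\nu'(V(y,\cdot))+O(R^{2H+\kappa}\log n).$$

The bounds on $F'$ and $q$ now give

$$n|\langle\xi-\nu_0,\nu'\rangle|\le\big(n^{-3s}+n^{(4-\Gamma)sH}\big)\log^2n+o(1)=o(1).$$

Replacing $\nu'$ by $\nu$ in the other two terms costs $O(n^{(4-\Gamma)sH}\log^3n)$. Replacing $(\sigma,c_\theta)$ by $(\sigma_0,c_0)$ costs $O(\epsilon_nn^{4s}\log^4n)$. Both costs tend to zero, and what remains is the expansion (A.3) of $L_{\theta_0}(\nu)$. ∎

The next lemma follows the method of Ibragimov and Has'minskii (1981). Recall that $\log Z_{n,k}(t)=L_{\theta_0}(\beta_k^0(\delta_t-\delta_{\tau_k}))$, and note that $r_{n,k}\asymp r$.

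**Lemma A.8.** *The functions $u\mapsto Z_{n,k}(\tau_k+r_{n,k}u)\mathbf 1\{r_{n,k}|u|\le d_0\}$ converge jointly in distribution, in $L^1(\mathbb R)$, to independent copies of $Z$.*

*Proof.* Let $\nu_{k,u}=\beta_k^0(\delta_{\tau_k+r_{n,k}u}-\delta_{\tau_k})$. For fixed $u$, (A.3) gives

$$L_{\theta_0}(\nu_{k,u})=\sigma_0^{-2}G(\nu_{k,u})-\tfrac12n\mathcal I\|\nu_{k,u}\|^2+o_P(1).$$

By Condition 1, $n\mathcal I\langle\nu_{k,u},\nu_{k,v}\rangle\to\frac12(|u|^{2H}+|v|^{2H}-|u-v|^{2H})$. For $k\ne l$, (A.1) gives $n\langle\nu_{k,u},\nu_{l,v}\rangle=O(nr^2)\to0$. Since $\operatorname{Var}(Y\mid X)=\sigma_0^2\psi''(\Lambda_{\theta_0})$, identity (A.4) and Lyapunov's theorem give convergence of the finite-dimensional distributions.

Let $\Xi_n$ be the square root of the $k$th function. For $u,v$ in its support, tensorization of the Hellinger affinity gives

$$\mathbb E\,\Xi_n(u)\le e^{-c|u|^{2H}},\qquad\mathbb E(\Xi_n(u)-\Xi_n(v))^2\le C|u-v|^{2H}.$$

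The first bound uses (A.2). The second uses that changing $\mu$ by $\omega$ moves the law of one observation by at most $C\|\omega\|$ in Hellinger distance.

On a unit interval, intersected with the support, approximate $\Xi_n$ by a step function with $N$ steps. The expected $L^2$ error is at most $CN^{-H}$. This gives convergence in $L^2$ on compact sets. If the interval is at distance $l$ from zero, the expected $L^2$ norm of $\Xi_n$ on it is at most $Ne^{-cl^{2H}}+CN^{-H}$. With $N=\lceil e^{cl^{2H}/2}\rceil$, this is summable in $l$, uniformly in $n$. So the square roots converge jointly in $L^2(\mathbb R)$, and their squares converge in $L^1(\mathbb R)$. ∎

### A.4 Proofs of the main results

#### Proof of Theorem 3

Part 1 is contained in Lemma A.1.

*Every point lies in an isolated cell.* Let $\mathcal S=\{\delta\Gamma^{-2i}/4:1\le i\le m_0\}$. For each $s\in\mathcal S$, take an equispaced grid of $J$ with mesh between $rn^s/4$ and $rn^s/2$. Call the cells $(x,s)$ centered on this grid *grid cells*.

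Let $\theta\in\Theta_n''$, and let $t\in J$ be one of the $t_j$ or $\tau_k$. The $m_0$ annuli $\{t':rn^s/2<|t'-t|\le2rn^{\Gamma s}\}$, $s\in\mathcal S$, are disjoint. Together they contain at most $m_0-1$ such points, so one of them is empty. Hence $t$ lies in the core of an isolated grid cell.

*The conditional posterior in a cell.* Fix a grid cell. On the event that its extended core contains an atom, condition on $\alpha$, $\sigma$, the atoms outside the extended core, and $w$. These variables determine $\theta^*$. The conditional posterior of a configuration with $m\ge1$ atoms is proportional to

$$e^{L_{\theta^*}(\nu_{t,\beta}+(w-w_0)(\delta_{t_1}-\delta_y))}\,\frac{\gamma^m}{m!}\,\phi\Big(w-\sum_{j\ge2}\beta_j\Big)\prod_{j\ge2}\phi(\beta_j)\,d\beta_j\prod_{j\ge1}dt_j,$$

where

$$\nu_{t,\beta}=w_0(\delta_{t_1}-\delta_y)+\sum_{j\ge2}\beta_j(\delta_{t_j}-\delta_{t_1}).$$

*No isolated core has two atoms.* Consider the event that $\theta\in\Theta_n''$, the cell is isolated, and its core has at least two atoms. Whenever this event is compatible with the conditioning, the conclusions of Lemma A.7 hold for $\theta^*$, and $\phi(w)\ge c$. Keeping only $m=1$ in the normalizing constant, we bound its posterior probability by $C\Sigma/\Sigma'$, where

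$$\Sigma=\sum_{m=2}^{m_0}\int_{I(x,rn^s)^m}\int_{\mathbb R^{m-1}}e^{L_{\theta_0}(\nu_{t,\beta})}\prod_{j\ge2}\phi(\beta_j)\,d\beta\,dt,\qquad\Sigma'=\int_{I(x,rn^{2s})}e^{L_{\theta_0}(w_0(\delta_t-\delta_y))}\,dt .$$

Neither quantity depends on the conditioning variables. Each $e^{L_{\theta_0}(\nu)}$ is a likelihood ratio against the truth and has mean one. So $\mathbb E\Sigma\le C(rn^s)^2$.

If $w_0=0$, then $\Sigma'=2rn^{2s}$. There are $O(1/(rn^s))$ such cells, so their bounds add up to $O_P(n^{-s})$. Only boundedly many cells have $w_0\ne0$. For these, Lemma A.8 gives $r/\Sigma'=O_P(1)$, so $\Sigma/\Sigma'=O_P(rn^{2s})$. Thus, with posterior probability tending to one, every isolated grid cell has at most one atom in its core.

*Localization.* Put $s_*=H\min\mathcal S/\Gamma$, and take a grid cell whose core contains $\tau_k$. Consider the event that $\theta\in\Theta''_n$, the cell is isolated, and its core has a single atom, farther than $rn^{s_*}$ from $\tau_k$. The same argument bounds its posterior probability by

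$$\frac C{\Sigma'}\int_{rn^{s_*}<|t-\tau_k|\le d_0}Z_{n,k}(t)\,dt,$$

which tends to zero in probability by Lemma A.8.

*Conclusion.* In every isolated grid cell, Lemma A.7 gives $|w-w_0|\le n^{-s_*}$. If the core contains $\tau_k$, it therefore contains exactly one atom, which lies within $rn^{s_*}$ of $\tau_k$ and has coefficient $w$. Any other atom in $J$ is alone in a core with $w_0=0$. This proves parts 2 and 3 with $c=s_*$. Since $\Gamma s_*\le\min\mathcal S$, it also shows that every cell $(\tau_k,s_*)$ is isolated. ∎

#### Proof of Theorem 4

Let $E_n$ be the event that each $I(\tau_k,rn^{s_*})$ contains exactly one atom, say $w_k\delta_{t_k}$. Let $E_n'\subset E_n$ require in addition that $\theta\in\Theta''_n$, that all cells $(\tau_k,s_*)$ be isolated, and that $T_k=t_k$ for all $k\le p_0$. We have just shown that $\Pi_n(E_n')\to1$.

Condition on $E_n$ and on all coordinates except $t_1,\dots,t_{p_0}$. These locations then have posterior density proportional to $e^\ell$ on the cube $\prod_kI(\tau_k,rn^{s_*})$. Suppose that the conditioning is compatible with some $\theta\in E_n'$. For $t'$ in the cube, put $\omega_k=w_k(\delta_{t_k'}-\delta_{t_k})$.

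For $k\ne l$, (A.1) gives $n|\langle\omega_k,\omega_l\rangle|\le Cn(rn^{s_*})^2=o(1)$. Applying (A.3) and then Lemma A.7, we obtain, uniformly on the cube,

$$L_\theta\Big(\sum_k\omega_k\Big)=\sum_kL_\theta(\omega_k)+o(1)=\sum_k\big[\log Z_{n,k}(t_k')-\log Z_{n,k}(t_k)\big]+o(1).$$

So the conditional density is within a factor $1+o(1)$ of $\prod_kz_{n,k}$, restricted to the cube and renormalized. By Lemma A.8, the cube has probability tending to one under $\prod_kz_{n,k}$. Averaging over the conditioning proves the first claim. The second follows from Lemma A.8 by normalization. ∎

#### Proof of Theorem 5

We use the change of measure in Dieker and Yakir (2014). Tilting by $Z(u)$ adds $\operatorname{Cov}(W(u),W(v))$ to the mean of $W(v)$. Under the tilted law, $Z(u+\cdot)/Z(u)$ therefore has the original law of $Z$. So, for every measurable $\Phi\ge0$,

$$\mathbb E\big[Z(u)\,\Phi(z(u+\cdot))\big]=\mathbb E\,\Phi(z).$$

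Now $z(u)=Z(u)z(0)$, and $z(0)$ is the value of $z(u+\cdot)$ at $-u$. Hence $\mathbb E[z(u)\Phi(z(u+\cdot))]=\mathbb E[z(-u)\Phi(z)]$. Integrating over $u$ gives

$$\mathbb E\,\Phi(z)=\mathbb E\int z(u)\,\Phi(z(u+\cdot))\,du. \tag{A.12}$$

Take $\Phi(z)=g\big(\int_{-\infty}^0z\big)$. The substitution $v=\int_{-\infty}^uz$ turns the right side into $\int_0^1g(v)\,dv$. Thus $\int_{-\infty}^0z$ is uniform on $[0,1]$.

Theorem 4 now gives the joint limit of the variables $\Pi_n(T_k\le\tau_k)$. Quantiles are continuous under $L^1$ convergence to a positive density, so the statements on coverage and length follow as well.

For the remark after the theorem, let $\hat u$ satisfy $\hat u(z(u+\cdot))=\hat u(z)-u$. Then (A.12) gives $\mathbb E|\hat u(z)|=\mathbb E\int|\hat u(z)-u|\,z(u)\,du$, which the median of $z$ minimizes. ∎

#### Proof of Proposition 6

Fix $L,\epsilon>0$. The variables $\int gX$, with $g$ bounded, are dense in the closed linear span of $X$, which contains $X'(\tau)$. Choose such a $g$ with $\mathbb E(X'(\tau)-\int gX)^2\le\epsilon^2/L^2$, and put

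$$\mu_n=\delta_{\tau+L/\sqrt n}-Ln^{-1/2}g(t)\,dt .$$

For large $n$, this measure satisfies Condition 2, and $\limsup\sqrt n\,\|\mu_n-\delta_\tau\|\le\epsilon$. With the same $\alpha_0$ and $\sigma_0$, the laws of the sample under $\mu_n$ and $\delta_\tau$ are then within $C\epsilon+o(1)$ in total variation. So under $\delta_\tau$, the interval $C_n$ contains both $\tau$ and $\tau+L/\sqrt n$ with probability at least $1-2a-C\epsilon-o(1)$. Letting $\epsilon\to0$ completes the proof. ∎
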